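# The critical bandwidth for closest-pair robustness bounds: Sharp limits for Gaussian process classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maeshima and Otsuka bounded the success probability of an adversarial example against a Gaussian process classifier by using the closest pair of training points with different labels. They assumed that the other points have little influence, and they observed that tuning the kernel improves the bound. We determine how far such a bound can go for their kernel $\theta_1\exp(-\|x-x'\|^2/\theta_2)$ without the assumption. For $N$ points whose classes are at distance at least $\Delta$, in arbitrary dimension, there is a sharp transition at $\theta_2=\Delta^2/N$. Below it, we prove an unconditional bound on the success probability and construct datasets that attain it asymptotically. The worst-case robust radius is then $(1+o(1))\sqrt{2\theta_2/N}$. Above it, an exponentially small perturbation can succeed with probability tending to one, even on a line. The largest radius that any choice of kernel parameters can guarantee is therefore $(\sqrt2+o(1))\Delta/N$.

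**Keywords:** Gaussian Processes · Adversarial Examples · Lower Bounds · Fock Space

## 1 Introduction

### 1.1 Adversarial Examples and the Closest Pair

An adversarial example (AE) is a small perturbation of an input that changes its predicted label. A guarantee against AEs is easiest to use when it depends on only a few statistics of the training data. For instance, if differently labelled points are at distance at least $\Delta$, the nearest-neighbour rule is correct at every point closer than $\Delta/2$ to a training point.

Maeshima & Otsuka [12] gave a guarantee of this kind for Gaussian process (GP) classification. It rests on an assumption called $\epsilon$-proximity: at the attacked point, the predictive mean is positive and lies within $\epsilon$ of the mean obtained from just two training points. They support the assumption by the fast decay of the Gaussian kernel, and they leave the size of $\epsilon$ open. They also propose changing the kernel parameters to increase robustness.

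We ask when the distance between the classes suffices for a useful guarantee, and how strong tuning can make that guarantee.

### 1.2 Related Research

Cardelli et al. [4], Blaas et al. [2] and Smith et al. [14] certify a given GP by computing with its training set. Grosse, Smith & Backes [8] study how the length scale affects attacks. Belkin, Hsu & Mitra [1] show that interpolating noisy labels creates AEs. Narang, Muthukumar & Sahai [13] obtain AEs without label noise in an overparameterized linear model.

Distant observations are known to matter for very smooth kernels; see Stein [15]. The variance estimate of Karvonen & Oates [10, Theorem 3.1] shows that $N$ points on a line can influence the GP over a distance of order $\sqrt N$ length scales. Gassiat & Naulet [7] give a dimension-free bound on the smallest eigenvalue of a Gaussian kernel matrix. It requires all pairs of points to be separated and is sharp up to a factor $e^{O(N)}$.

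The closest mathematical work is by Borichev, Hartmann, Kellay & Massaneda [3]. They show that, for interpolation in the Fock space of one complex variable, a point of multiplicity $m$ behaves like a disc of radius $\sqrt m$. This predicts our threshold when each class collapses to a single point, and we borrow their singular weight. We also use an inequality of Vybíral [17] and Hörmander's $\bar\partial$ estimate [9], with an exponential weight in the spirit of Delin [6].

Our results go beyond these studies in two respects. First, each class may be an arbitrary finite set in any dimension, with no separation inside a class and no hyperplane between the classes. Second, we determine the leading constants of both the threshold and the attack radius. Estimates that lose a factor $e^{O(N)}$ cannot detect either one.

### 1.3 Contributions

- Below $\theta_2=\Delta^2/N$, we bound the success probability of AEs without $\epsilon$-proximity (Theorem 1).
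- We show that this bound is asymptotically attained, and we determine the worst-case $\epsilon$ up to an additive constant (Theorem 2).
- Above $\theta_2=\Delta^2/N$, we construct exponentially small AEs (Theorem 3). This gives the limit $\sqrt2\,\Delta/N$ for kernel tuning (Corollary 1).

## 2 Theoretical Results

### 2.1 Problem Formulation

An *$(N,\Delta)$-dataset* consists of at most $N$ distinct points $x_i\in\mathbb R^D$ with labels $y_i\in\{+1,-1\}$. Both labels occur, and $\|x_i-x_j\|\ge\Delta$ whenever $y_i\ne y_j$. The dimension $D$ is arbitrary.

As in [12], we fit a zero-mean, noise-free GP regressor to the labels, with kernel
$$k(x,x')=\theta_1\exp(-\|x-x'\|^2/\theta_2).$$
Write $\mu(x)$ for the predictive mean and $\theta_1\sigma(x)^2$ for the predictive variance. Neither $\mu$ nor $\sigma$ depends on $\theta_1$. The classifier $\mathcal C$ returns the sign of a predictive sample.

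An attack moves a positive training point $x_+$ to a point $x_*$. With $\Phi$ the standard normal distribution function, it succeeds with probability
$$\Pr(\mathcal C(x_*)=-1)=\Phi\Big(-\frac{\mu(x_*)}{\sqrt{\theta_1}\,\sigma(x_*)}\Big).$$
We put
$$\rho=\|x_*-x_+\|,\qquad r=e^{-\rho^2/\theta_2},\qquad \tau=\frac{N\theta_2}{\Delta^2}.$$

The *worst-case radius* $\rho^*(N,\Delta,\theta_2)$ is the infimum of $\rho$ over all $(N,\Delta)$-datasets and all attacks with success probability at least $1/2$. It does not depend on $\theta_1$. No bound that uses only $N$, $\Delta$ and the kernel can certify a larger radius.

Our results involve the continuous function
$$h(c)=\max_{0<t\le1}\Big(\sqrt{1-t^2}-\frac1{ct}\Big),\qquad c>0.$$
The maximum is attained at some $t<1$. Since $\max_t t\sqrt{1-t^2}=1/2$, the function $h$ is negative for $c<2$ and positive for $c>2$.

### 2.2 Success Probability below the Critical Bandwidth

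**Theorem 1.** *Let $0<\delta<1$, $\tau\le1-\delta$ and $N\ge N_0(\delta)$. For every $(N,\Delta)$-dataset and every attack with $0<\rho\le\delta\Delta/4$,*
$$\Pr(\mathcal C(x_*)=-1)\le\Phi\Big(\sqrt{\tfrac{N+2}{\theta_1}}\;h(c_r)\Big),\qquad c_r=\sqrt{(N+2)(r^{-2}-1)}.\tag{1}$$
*Moreover,*
$$r-\tfrac12\sqrt{(N+2)(1-r^2)}\;\le\;\mu(x_*)\;\le\;1+\tfrac12\sqrt{(N+2)(1-r^2)}.\tag{2}$$

**Theorem 2.** *Let $\Delta,\theta_1,\theta_2>0$ be arbitrary and let $N\ge3$.*

*(a) For each fixed $c>0$, there are an $(N,\Delta)$-dataset in $\mathbb R^{N-1}$ and an attack with $\rho=c\sqrt{\theta_2/(2N)}$ such that*
$$\Pr(\mathcal C(x_*)=-1)=\Phi\Big(\sqrt{\tfrac N{\theta_1}}\,\big(h(c)+o(1)\big)\Big)\qquad(N\to\infty).$$
*The error term tends to zero uniformly in $\Delta,\theta_1,\theta_2$.*

*(b) For each $\rho>0$, there are an $(N,\Delta)$-dataset and an attack of norm $\rho$ with $\mu(x_*)\ge\frac12\sqrt{(N-2)(1-r^2)}$.*

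*Proof sketch.* The squared kernel norm of the interpolant of one class is at most the size of that class (Lemma 1). In Fock space, the span of $n$ kernel functions has little mass on any intersection of half-spaces that keeps a distance somewhat greater than $\sqrt n$ from each centre (Lemma 2). For $\tau\le1-\delta$, the spans of the two classes are therefore almost orthogonal (Lemma 3). Adding $x_*$ to the dataset then yields Theorem 1. For Theorem 2, we place a regular simplex of positive points around $x_+$. Complete proofs are in Appendices A.2 and A.3.

### 2.3 Remarks on Theorems 1 and 2

- In Theorem 2(a) we have $c_r\to c$. Thus $h$ cannot be replaced in (1) by any continuous function that is smaller at some point.
- Taking $t=1$ in the definition of $h$ gives $\Phi\big(-r/\sqrt{\theta_1(1-r^2)}\big)$. This is the formula of [12] with $\epsilon=0$ and a remote negative class. The maximization over $t$ accounts for the other training points.
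- Under the hypotheses of Theorem 1, the two-point mean used in [12] is at most $2$ in absolute value. By (2) and Theorem 2(b), its worst-case error is
$$\epsilon=\tfrac12\sqrt{N(1-r^2)}+O(1).$$
Moving the classes further apart does not reduce this error.

### 2.4 Success Probability above the Critical Bandwidth

**Theorem 3.** *For each $\delta>0$ there are $b>0$ and $N_0$ with the following property. If $\tau\ge1+\delta$ and $N\ge N_0$, then there are an $(N,\Delta)$-dataset in $\mathbb R$ and an attack such that*
$$\rho\le\Delta\,\tau^{-bN},\qquad \Pr(\mathcal C(x_*)=-1)\ge\Phi\big(\tau^{bN}/\sqrt{\theta_1}\big).$$
*All positive points lie in $[\Delta/2,\infty)$ and all negative points lie in $(-\infty,-\Delta/2]$.*

*Proof sketch.* Two tight clusters force the interpolant to have exponentially large norm. This does not yet give an AE, because the interpolant is very flat near the clusters. We use $O(\sqrt N)$ further positive points to carry a large standardized residual away from the clusters, to a region where the predictive variance is of order one. A last training point there has an exponentially large slope. The complete proof is in Appendix A.4.

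**Corollary 1.** *Fix $0<\delta<1$. As $N\to\infty$, uniformly for $\tau\le1-\delta$,*
$$\rho^*=(1+o(1))\sqrt{2\theta_2/N}=(1+o(1))\sqrt{2\tau}\,\Delta/N.$$
*Furthermore,*
$$\sup_{\theta_2>0}\rho^*(N,\Delta,\theta_2)=(\sqrt2+o(1))\,\frac\Delta N,$$
*and every asymptotically optimal choice satisfies $\theta_2=(1+o(1))\Delta^2/N$.*

*Proof.* Theorem 2(a), with $c>2$ arbitrarily close to $2$, gives $\rho^*\le(1+o(1))\sqrt{2\theta_2/N}$ for all $\tau$.

Suppose that $\tau\le1-\delta$ and $\mu(x_*)\le0$. Then either $\rho>\delta\Delta/4$, or (2) gives $e^{2\rho^2/\theta_2}\ge1+4/(N+2)$. In both cases $\rho\ge(1-o(1))\sqrt{2\theta_2/N}$. This proves the first claim.

For $\tau\ge1+\delta$, Theorem 3 gives $\rho^*=o(\Delta/N)$ uniformly. The remaining claims follow because $\delta$ is arbitrary. ∎

### 2.5 Remarks on Theorem 3

- The dataset has no label noise and is linearly separable with margin $\Delta/2$.
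- In the notation of [12], the largest kernel value between the classes is $s\le\theta_1e^{-\Delta^2/\theta_2}$. The transition is at $s=\theta_1e^{-N}$. For large $N$, even $s\le\theta_1e^{-0.99N}$ allows exponentially small AEs.

## 3 Numerical Example

We evaluate the closed formula (7) of Appendix A.3 at parameters used in [12]: $N=1000$, $\theta_1=1$ and $\theta_2=50$. We take $a=1/2$ and $\lambda=1/4$ in the construction and send the negative point to infinity. All training points are then at least $12$ apart, and the kernel matrix has condition number about $17$.

| Perturbation norm | Two-point formula with $\epsilon=0$ | True success probability |
|---|---|---|
| $0.5$ | $\Phi(-10.0)$ | $\Phi(4.7)$ |
| $1$ | $\Phi(-4.95)$ | $\Phi(10.3)$ |
| $10$ | $\Phi(-0.14)$ | $\Phi(2.3)$ |

For the ImageNet data in [12], the mean distance to the other class is $89.72$. Even if the minimum distance were this large, the critical value would be $\Delta^2/N\approx8.05$. Both values used there, $\theta_2=10$ and $\theta_2=50$, are larger. This does not imply that those particular datasets are vulnerable, since Theorem 3 concerns the worst case.

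## 4 Discussion

### 4.1 Interpretation

Let $\ell=\sqrt{\theta_2/2}$ be the length scale. One Gaussian is negligible a few multiples of $\ell$ from its centre, but a linear combination of $n$ Gaussians can reach a distance $\ell\sqrt n$. Two classes of sizes $N_+$ and $N_-$ cannot interact appreciably while $\ell(\sqrt{N_+}+\sqrt{N_-})$ stays a fixed fraction below $\Delta$. For equal sizes, the two quantities meet at $\theta_2=\Delta^2/N$.

### 4.2 The Choice of Kernel Parameters

Decreasing $\theta_1$ pushes success probabilities towards $0$ or $1$ but leaves the radius unchanged. Increasing $\theta_2$ enlarges the guaranteed radius until the critical value, after which the guarantee collapses. At its best, it is smaller than the nearest-neighbour guarantee $\Delta/2$ by a factor of about $N/\sqrt8$.

### 4.3 Open Problems

- How wide is the transition window around $\tau=1$, and what is the best exponent in Theorem 3?
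- What is the worst-case radius below the threshold in a fixed dimension? Theorems 1 and 3 apply in every dimension, but Theorem 2 uses $D\ge N-1$.

### 4.4 Limitations

- We treat the Gaussian kernel and the noise-free model of [12]. The dataset of Theorem 3 is exponentially ill-conditioned. With noise variance $\lambda\theta_1$, the squared norm of the mean (as defined in Appendix A.1) is at most $N/(4\lambda)$. This prevents exponential collapse unless $\lambda$ is exponentially small.
- The parameters are chosen from $N$ and $\Delta$ alone. Tuning that inspects the whole dataset can do better: for fixed data, the sign of $\mu$ approaches the nearest-neighbour rule as $\theta_2\to0$.

### 4.5 Conclusion

The distance between the classes yields an unconditional robustness bound when the Gaussian bandwidth is below $\Delta^2/N$. Above that value, it cannot exclude exponentially small attacks. The best radius it can certify is asymptotically $\sqrt2\,\Delta/N$.

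## A Appendix

### A.1 Notation and Standard Facts

We rescale so that $\theta_1=1$ and $\theta_2=2$. Then $\Delta^2=2N/\tau$ and $r=e^{-\rho^2/2}$. Let $\mathcal H$ be the real reproducing kernel Hilbert space of the kernel, and let $k_x=e^{-\|\cdot-x\|^2/2}$. Translations are isometries of $\mathcal H$.

For a labelled set $X$, let $Q$ be the orthogonal projection onto the functions that vanish on $X$. The mean $\mu_X$ is the interpolant of the labels in $\operatorname{span}\{k_x:x\in X\}$, and $\sigma_X(x)=\|Qk_x\|$. These are restatements of the usual GP formulas [11]. For $x\notin X$, put
$$M(X)=\|\mu_X\|^2,\qquad u_x=\frac{Qk_x}{\sigma_X(x)},\qquad g_X(x)=\frac{1-\mu_X(x)}{\sigma_X(x)}.$$

Let $X+x$ denote $X$ with $x$ added as a positive point. Then $\mu_{X+x}=\mu_X+g_X(x)u_x$. Hence
$$M(X+x)=M(X)+g_X(x)^2,\tag{3}$$
and, for $x'\notin X$,
$$1-\mu_{X+x}(x')=\sigma_X(x')\big(g_X(x')-g_X(x)\langle u_x,u_{x'}\rangle\big).\tag{4}$$

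The Fock space $\mathcal F$ consists of the entire functions in $L^2(\mathbb C^D,\gamma)$, where $d\gamma=\pi^{-D}e^{-|z|^2}dV$. Its reproducing kernel is $e^{z\cdot\bar w}$, where the dot product is bilinear. The map $f\mapsto e^{z\cdot z/2}f(z)$ is an isometry from $\mathcal H$ onto the functions in $\mathcal F$ that are real on $\mathbb R^D$; see [16]. It sends $k_x$ to $e^{z\cdot x-\|x\|^2/2}$. We use this identification freely. In one variable, the monomials are orthogonal and $\|z^j\|^2=j!$.

We need one deep result.

**Hörmander's estimate** [9, Theorem 2.2.1′]. *Let $\kappa>0$ and let $\varphi-\kappa|z|^2$ be plurisubharmonic on $\mathbb C^D$. Let $\omega=\sum_j\omega_j\,d\bar z_j$ be a $\bar\partial$-closed form with locally square-integrable coefficients and $\int\sum_j|\omega_j|^2e^{-\varphi}dV<\infty$. Then $\bar\partial v=\omega$ has a solution with*
$$\int|v|^2e^{-\varphi}dV\le\frac1\kappa\int\sum_j|\omega_j|^2e^{-\varphi}dV.$$

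### A.2 Proof of Theorem 1

**Lemma 1** (Vybíral [17]). *For $x_1,\dots,x_n\in\mathbb R^D$ and real $c_i$, we have $(\sum_i c_i)^2\le n\|\sum_i c_ik_{x_i}\|^2$.*

*Proof.* Choose unit vectors $v_i\in\mathbb R^n$ with $v_i\cdot v_j=e^{-\|x_i-x_j\|^2/4}$, and put $C=\sum_i c_iv_iv_i^{\mathsf T}$. The claim is the inequality $(\operatorname{tr}C)^2\le n\operatorname{tr}C^2$. ∎

**Lemma 2.** *Let $x_1,\dots,x_n\in\mathbb R^D$, let $e_1,\dots,e_n\in\mathbb R^D$ be unit vectors, and put $L_i(z)=(z-x_i)\cdot e_i$. Let $0<\beta<1$, $R=\sqrt{n/(1-\beta^2)}$ and $T\ge0$. Every $F\in\operatorname{span}\{e^{z\cdot x_i}\}$ satisfies*
$$\int_{\{\operatorname{Re}L_i\ge R+T\text{ for all }i\}}|F|^2\,d\gamma\le3n\,e^{-\beta T}\|F\|^2.$$

*Proof.* We combine two weights.

*The singular weight.* Following [3], put
$$U(w)=\ln\frac{|w|^2}{R^2}+1-\frac{|w|^2}{R^2}\quad\text{for }|w|<R,$$
and $U(w)=0$ otherwise. Then $U\le0$. The function $U(w)+|w|^2/R^2$ is a convex increasing function of $\ln|w|$, so it is subharmonic.

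Let $\Psi=\sum_iU(L_i)$. Each $|z|^2-|L_i(z)|^2$ is plurisubharmonic, and $n/R^2=1-\beta^2$. Hence $\Psi+(1-\beta^2)|z|^2$ is plurisubharmonic.

*The exponential weight.* For $\eta>0$, put
$$W=\Big(\eta+\sum_ie^{-\beta(\operatorname{Re}L_i-R)}\Big)^{-1}\le\frac1\eta.$$
The function $-\ln W$ is the logarithm of a sum of exponentials of affine functions of $\operatorname{Re}z$. The gradients of these affine functions have norm at most $\beta$. The gradient of $-\ln W$ is a weighted mean of those gradients, and its Hessian is their weighted covariance matrix. Therefore $|\bar\partial W|\le\beta W/2$, and $\ln W+\beta^2|z|^2/4$ is plurisubharmonic.

It follows that $\varphi=|z|^2+\Psi+\ln W$ satisfies the hypothesis of Hörmander's estimate with $\kappa=3\beta^2/4$.

*The estimate.* Put $\chi=\max(W-1,0)$ and $I=\int W|F|^2d\gamma<\infty$. The function $\chi$ is bounded and Lipschitz. Wherever $W\ge1$, every $\operatorname{Re}L_i$ exceeds $R$, so $\Psi=0$ there. Applying the estimate to $\omega=\bar\partial(\chi F)=F\bar\partial\chi$ gives a function $v$ with
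$$\int|v|^2W^{-1}e^{-\Psi}d\gamma\le\frac4{3\beta^2}\cdot\frac{\beta^2}4\,I=\frac I3.\tag{5}$$

The function $G=\chi F-v$ is entire. It belongs to $\mathcal F$, because $\chi$ and $W$ are bounded and $\Psi\le0$.

Near $x_i$ we have $\chi=0$, so $G=-v$. There $e^{-\Psi}$ is at least a positive multiple of $|L_i|^{-2}$, which is not integrable near $x_i$. Thus (5) forces $G(x_i)=0$ for every $i$, and so $\langle G,F\rangle=0$.

By Cauchy–Schwarz and (5),
$$I-\|F\|^2\le\int\chi|F|^2d\gamma=\int v\bar F\,d\gamma\le\frac I{\sqrt3}.$$
Hence $I\le3\|F\|^2$. On the set in the statement, $W\ge(\eta+ne^{-\beta T})^{-1}$. Letting $\eta\to0$ proves the lemma. ∎

**Lemma 3.** *Let two classes have sizes $N_\pm$ and distance at least $\Delta'$. Let $0<\beta<1$, and suppose that*
$$T=\frac12\Big(\Delta'-\frac{\sqrt{N_+}+\sqrt{N_-}}{\sqrt{1-\beta^2}}\Big)\ge0.$$
*If $F_\pm$ lies in the span of the kernel functions of class $\pm$, then*
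$$|\langle F_+,F_-\rangle|\le2\sqrt{3N_+N_-}\;e^{-\beta T/2}\,\|F_+\|\,\|F_-\|.$$

*Proof.* Put $R_\pm=\sqrt{N_\pm/(1-\beta^2)}+T$, so that $R_++R_-=\Delta'$. We partition space by a power diagram [5]: assign each $u\in\mathbb R^D$ to a training point minimizing $\|u-x_i\|^2-R_{y_i}^2$, breaking ties by index. Let $\Omega_\pm$ be the set of $z\in\mathbb C^D$ whose real part is assigned to class $\pm$.

Suppose that $u$ is assigned to a negative point $x_j$. For a positive point $x_i$, put $d=\|x_j-x_i\|\ge R_++R_-$ and $e_i=(x_j-x_i)/d$. The minimizing property gives
$$2d\,(u-x_i)\cdot e_i\ge d^2+R_+^2-R_-^2=2dR_++(d-R_+)^2-R_-^2\ge2dR_+.$$
So Lemma 2 applies to $F_+$ on the cell of $x_j$. Summing over the negative points gives
$$\int_{\Omega_-}|F_+|^2d\gamma\le3N_+N_-e^{-\beta T}\|F_+\|^2.$$
The same holds with the signs exchanged. Split $\langle F_+,F_-\rangle$ into integrals over $\Omega_+$ and $\Omega_-$, and apply Cauchy–Schwarz to each. ∎

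We now prove Theorem 1. Let $X$ be the dataset. If $x_*\in X$, then $x_*$ is a positive point and the claims are immediate. Otherwise, let $X'=X+x_*$. It has at most $N+1$ points, and its classes are at distance at least
$$\Delta'=(1-\delta/4)\sqrt{2N/(1-\delta)}.$$

Take $\beta^2=\delta/2$. We have $\sqrt{N_+}+\sqrt{N_-}\le\sqrt{2(N+1)}$ and $(1-\delta/4)^2(1-\delta/2)>1-\delta$. For large $N$, the number $T$ in Lemma 3 is therefore at least a positive multiple of $\sqrt N$, the multiple depending only on $\delta$. Consequently, the factor in Lemma 3 is at most $1/(N+2)$ for $N\ge N_0(\delta)$.

Write $\mu_{X'}=\sum_ic_ik_{x_i}=f_++f_-$, splitting the sum by class, and put $M'=M(X')$. Lemma 3 gives
$$M'\ge\frac{N+1}{N+2}\big(\|f_+\|^2+\|f_-\|^2\big).$$
Together with Lemma 1, this yields
$$M'=\sum_ic_iy_i\le\sqrt{N_+}\|f_+\|+\sqrt{N_-}\|f_-\|\le\sqrt{(N+2)M'}.$$
Thus $M'\le N+2$.

Put $M=M(X)$, $q=\sqrt{1-r^2}$ and $d=k_{x_*}-rk_{x_+}$. Then $\|d\|=q$ and $Qd=Qk_{x_*}$. Hence $\sigma(x_*)=qt$ for some $t\in(0,1]$. We have $\mu(x_*)-r=\langle\mu,d-Qd\rangle$. This identity and (3) give
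$$(\mu(x_*)-r)^2\le Mq^2(1-t^2),\qquad(\mu(x_*)-1)^2=(M'-M)q^2t^2.$$

Let $w$ be the distance from $\mu(x_*)$ to the interval $[r,1]$. Both left-hand sides are at least $w^2$. Multiply the first relation by $t^2$ and the second by $1-t^2$, and add. We obtain
$$w\le\sqrt{N+2}\;q\,t\sqrt{1-t^2}.\tag{6}$$
This implies (2). It also gives
$$-\frac{\mu(x_*)}{\sigma(x_*)}\le\frac{w-r}{qt}\le\sqrt{N+2}\,\Big(\sqrt{1-t^2}-\frac1{c_rt}\Big),$$
which proves (1). ∎

### A.3 Proof of Theorem 2

Let $n=N-2$, and let $e_0,\dots,e_n$ be an orthonormal basis of $\mathbb R^{N-1}$. For parameters $a,\lambda>0$, define $p>0$ by $e^{p^2}=1+n\lambda$. The positive points are
$$x_+=0,\qquad x_i=ae_0+pe_i\quad(1\le i\le n).$$

The last point is negative. As it tends to infinity, its kernel values with the other points and with $x_*$ tend to zero. So $\mu(x_*)$ and $\sigma(x_*)$ converge to their values for the positive points alone. It suffices to compute those values and then place the negative point far enough away.

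Put $\bar k=n^{-1}e^{p^2/2}\sum_ik_{x_i}$. Direct calculation gives
$$\|\bar k\|^2=1+\lambda,\qquad\langle\bar k,k_{ve_0}\rangle=e^{-(v-a)^2/2},\qquad\langle\mu,\bar k\rangle=\sqrt{1+n\lambda}.$$

Take $x_*=ve_0$, so that $r=e^{-v^2/2}$. By permutation symmetry, the projection of $k_{x_*}$ onto the span of the training kernels lies in $\operatorname{span}\{k_0,\bar k\}$. Put $\alpha=e^{-a^2/2}$ and $\kappa=r\alpha(e^{av}-1)$. Using the orthogonal basis $k_0$, $\bar k-\alpha k_0$, we find
$$\mu(x_*)=r+\frac{\kappa\,(\sqrt{1+n\lambda}-\alpha)}{1-\alpha^2+\lambda},\qquad\sigma(x_*)^2=1-r^2-\frac{\kappa^2}{1-\alpha^2+\lambda}.\tag{7}$$

For (a), let $t\in(0,1)$ attain the maximum in $h(c)$. Choose
$$v=-\frac c{\sqrt N},\qquad a=N^{-1/4},\qquad\lambda=\frac{a^2t^2}{1-t^2}.$$
As $N\to\infty$,
$$\kappa\sim-\frac{ac}{\sqrt N},\qquad1-\alpha^2+\lambda\sim\frac{a^2}{1-t^2},\qquad\sqrt{1+n\lambda}-\alpha\sim\frac{\sqrt N\,at}{\sqrt{1-t^2}}.$$
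Hence $\mu(x_*)\to1-ct\sqrt{1-t^2}$ and $\sqrt N\sigma(x_*)\to ct$. It follows that $-\mu(x_*)/\sigma(x_*)=\sqrt N(h(c)+o(1))$.

For (b), choose $v=a=\rho$ and $\lambda=1-r^2$. Then $\alpha=r$ and $\kappa=1-r^2$, so
$$\mu(x_*)=\tfrac12\Big(r+\sqrt{1+n(1-r^2)}\Big)>\tfrac12\sqrt{n(1-r^2)}.\qquad∎$$

### A.4 Proof of Theorem 3

In this section $D=1$. The first lemma shows that predictive correlations stay large over short distances, whatever the training set is.

**Lemma 4.** *If $[x,x']$ contains no point of $X$ and $0\le x'-x\le\pi$, then $\langle u_x,u_{x'}\rangle\ge\cos(x'-x)$.*

*Proof.* It suffices to show that the curve $x\mapsto u_x$ on the unit sphere has speed at most $1$. By translation, we may check this at $x=0\notin X$.

In Fock space, $k_0=1$ and $\partial_xk_x|_{x=0}=z$. The speed is therefore $\|G\|/\sigma_X(0)$, where $G$ is the projection of $z$ onto the functions vanishing on $X\cup\{0\}$.

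The function $H=G/z$ is entire and vanishes on $X$. Comparing Taylor coefficients gives $\|H\|\le\|G\|$. Hence
$$\|G\|^2=\langle G,z\rangle=G'(0)=H(0)=\langle H,Qk_0\rangle\le\|G\|\,\sigma_X(0).\qquad∎$$

**Lemma 5.** *For $x\notin X$, we have $1-\sigma_X(x)^2\le\sum_{x_i\in X}(x-x_i)^{-2}$.*

*Proof.* Translate so that $x=0$. We may assume that $w=\sum_ix_i^{-2}<1$. Consider the Weierstrass product $F(z)=\prod_i(1-z/x_i)e^{z/x_i}$.

Since $|1-\zeta|^2\le e^{-2\operatorname{Re}\zeta+|\zeta|^2}$, we have $|F(z)|^2\le e^{w|z|^2}$. Thus $\|F\|^2\le1/(1-w)$. As $F$ vanishes on $X$,
$$1=F(0)=\langle F,Qk_0\rangle\le\frac{\sigma_X(0)}{\sqrt{1-w}}.\qquad∎$$

We now prove Theorem 3. Throughout, "large $N$" means large in terms of $\delta$ only. Put
$$a=\frac\Delta2,\qquad m=\lceil5\sqrt N\rceil,\qquad n=\Big\lfloor\frac{N-m-3}2\Big\rfloor,\qquad\nu=\frac n{a^2}=\frac{2n}N\,\tau.$$
For large $N$ we have $n\ge N/3$ and $\nu\ge\sqrt\tau\ge\sqrt{1+\delta}$. On this range of $\nu$, the ratio $(\ln\nu-1+1/\nu)/\ln\nu$ is bounded below by a positive constant. Hence there is $b=b(\delta)>0$ such that
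$$E:=\exp\Big(\frac n2\Big(\ln\nu-1+\frac1\nu\Big)\Big)\ge\tau^{2bN}.\tag{8}$$

**Step 1: two clusters force a large norm.** Place $n+1$ positive points in $[a,a+\eta]$, including $a$. Place negative points at their mirror images. The predictive mean $f$ is odd, so $f(a)-f(0)=1$. By Rolle's theorem, $f'$ has $n$ distinct zeros $a+\xi_j$ with $0<\xi_j<\eta$.

The function $F(z)=e^{z^2/2}f(a+z)$ has Fock norm $\|f\|$. Put
$$G(z)=e^{z^2/2}f'(a+z)=F'(z)-zF(z).$$
This is the inner product of $F$ with the function $w\mapsto(w-\bar z)e^{w\bar z}$, whose squared norm is $(1+|z-\bar z|^2)e^{|z|^2}$. Hence $|G|\le\|f\|\sqrt{1+4n}\,e^{n/2}$ on the circle $|z|=\sqrt n$.

Apply the maximum principle to $G(z)/\prod_j(z-\xi_j)$. For $0\le t\le a<\sqrt n$, it gives
$$|f'(a-t)|\le\|f\|\sqrt{1+4n}\;e^{(n-t^2)/2}\Big(\frac{t+\eta}{\sqrt n-\eta}\Big)^n.$$
As $\eta\to0$, the product of the last two factors converges uniformly to $e^{(n-t^2)/2}(t^2/n)^{n/2}$. This limit increases on $[0,a]$ and equals $1/E$ at $t=a$.

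Fix $\eta$ so small that the product is at most $2/E$. Integrating over $[0,a]$ gives $1\le2a\sqrt{1+4n}\,\|f\|/E$. Therefore $\|f\|\ge E/(2N)$.

Now insert the $2n+2$ points one at a time, in order of increasing absolute value. Some insertion increases $M$ by at least $\|f\|^2/N$. After reflecting the line and exchanging the labels if necessary, this insertion adds a positive point $p_0\ge a$ to a set $X_0$ lying to its left. By (3), the number $g_0=|g_{X_0}(p_0)|$ satisfies
$$g_0\ge\frac E{2N^{3/2}},\qquad M(X_0)\le Ng_0^2.\tag{9}$$
For large $N$ we have $g_0>1$, so this is not the first insertion. Thus $X_0$ contains a negative point.

**Step 2: moving the residual away from the clusters.** Put $p_j=p_0+3j/2$. We choose $X_{j+1}\in\{X_j,\;X_j+p_j\}$ so that the numbers $g_j=|g_{X_j}(p_j)|$ satisfy
$$g_{j+1}\ge g_j/30\qquad(0\le j<m).\tag{10}$$

If $|g_{X_j}(p_{j+1})|\ge g_j/30$, take $X_{j+1}=X_j$. Otherwise take $X_{j+1}=X_j+p_j$. In the second case, Lemma 4 applied to $X_j$ gives $\langle u_{p_j},u_{p_{j+1}}\rangle\ge\cos(3/2)>1/15$. Since $\sigma_{X_{j+1}}\le\sigma_{X_j}$, formula (4) yields $g_{j+1}\ge g_j/15-g_j/30$. This proves (10).

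Write $X=X_m$, $p=p_m$, $A=g_m$ and $S=2N\cdot30^m$. By (8)–(10),
$$S=e^{O(\sqrt N)},\qquad A\ge\tau^{2bN}e^{-O(\sqrt N)},\tag{11}$$
with absolute implied constants. Also $g_j\le30^mA$ for all $j\le m$. So (3) and (9) give
$$N\,M(X)\le N(N+m)\,900^mA^2\le S^2A^2.\tag{12}$$

For $x\ge p$, every point of $X_0$ is at distance at least $3m/2$ from $x$. The other points of $X$ are among $p_0,\dots,p_{m-1}$. Lemma 5 therefore gives
$$1-\sigma_X(x)^2\le\frac49\cdot\frac{\pi^2}6+\frac{4N}{9m^2}\le\frac{2\pi^2}{27}+\frac4{225}<\frac34.$$
Thus $\sigma_X\ge1/2$ on $[p,\infty)$.

**Step 3: the attacked point.** For $x>p$, Lemma 5 and (12) give
$$|\mu_X(x)|\le\sqrt{M(X)\,(1-\sigma_X(x)^2)}\le\frac{SA}{x-p}.$$
For large $N$ we have $A\ge8$, and so $|g_X(p+8S)|\le2(1+A/8)\le A/2$. Since $|g_X(p)|=A$, the mean value theorem provides a point $x_+\in(p,p+8S)$ with $|g_X'(x_+)|\ge A/(16S)$.

The final dataset is $X+x_+$. It has at most $2n+2+m+1\le N$ points. Its positive points are at least $a$, and its negative points are at most $-a$. Let $\mu$ and $\sigma$ refer to this dataset.

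Take $x=x_+$ in (4) and differentiate at $x'=x_+$. The bracket vanishes there, and $x'\mapsto\langle u_{x_+},u_{x'}\rangle$ has a maximum there. Hence
$$|\mu'(x_+)|=\sigma_X(x_+)\,|g_X'(x_+)|\ge\frac A{32S}.$$
Moreover,
$$\|\mu\|\le\|\mu_X\|+|g_X(x_+)|\le SA+2(1+SA)\le4SA.$$
Since $\|\partial_x^2k_x\|=\sqrt3$, it follows that $|\mu''|\le8SA$ everywhere.

Let $x_*$ be the point at distance $\rho=96S/A$ from $x_+$, in the direction in which $\mu$ decreases. By Taylor's theorem and (11), for large $N$,
$$\mu(x_*)\le1-3+4SA\rho^2=-2+\frac{4\cdot96^2S^3}A\le-1.$$

By (11) again, $\rho\le\tau^{-bN-1/2}$ for large $N$. Since $\Delta=\sqrt{2N/\tau}\ge\tau^{-1/2}$, this gives $\rho\le\Delta\tau^{-bN}$.

Finally, $x_+$ is a training point, so $\sigma(x_*)\le\sqrt{1-e^{-\rho^2}}\le\rho\le\tau^{-bN}$. Therefore $-\mu(x_*)/\sigma(x_*)\ge\tau^{bN}$, which proves the theorem. ∎
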